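# For a Single Energy, Removing Overlap from Voxel Box Compression has a Sharp Threshold at Twice the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A voxelized vector field can be compressed by covering its $k$-dimensional grid with $N$ boxes and storing, for each box, one energy value that is accurate to within $\varepsilon$. The boxes may overlap. We ask how many *disjoint* boxes are needed in the worst case if the error may grow to $c\varepsilon$. The dimension $k\ge2$ is fixed.

For a single energy there is a sharp threshold at $c=2$. For $1\le c<2$ the answer is $\Theta(N^{(k+1)/2})$. For $c\ge2$, a $k$-d tree with $N^{\min(k/2,\sqrt k)}$ leaves suffices, up to a polylogarithmic factor. When $k$ is $2$, $3$ or a perfect square, this exponent is optimal for every $c\ge 2$, even among arbitrary box partitions. For other $k$ it is within $1$ of optimal.

When $m\le k$ energies are preserved together in the maximum norm, the exponent has order $\sqrt{mk}$ for $2\le c<3$ and order $\sqrt k$ for $c\ge3$.

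## 1 Introduction

Rate-distortion theory [Sha59] measures how a description shortens as more error is tolerated. Zhang [Zha25] studied this trade-off for a geometric code. The encoder covers a voxel grid with boxes on which an energy is nearly constant, and sends one summary per box. That paper concerns the hardness of finding a shortest codeword.

We study a different feature of this code: a voxel may lie in many boxes, and these may report different values for it. We determine how much this freedom can save, and how much extra error compensates for giving it up.

### 1.1 Voxelized Vector Field Data

Let $G=[n_1]\times\cdots\times[n_k]$ be a voxel grid and $X:G\to\mathbb R^D$ an injective vector field. Given energies $f_1,\dots,f_m:\mathbb R^D\to\mathbb R$, the **energy field** is
$$E(x)=(f_1(X_x),\dots,f_m(X_x)).$$
The setting of [Zha25] is $m=1$. Taking the $D$ coordinates as energies measures the error in the vectors themselves.

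Every map $E:G\to\mathbb R^m$ is an energy field: let $X_x$ be $E(x)$ followed by the index of $x$, and let the $f_r$ be coordinates. We therefore work with $E$ alone.

A **box** is a product $B=B_1\times\cdots\times B_k\subseteq G$ of nonempty integer intervals.

**Definition 1.** A box $B$ is **$\varepsilon$-valid** if it has a **summary** $s(B)\in\mathbb R^m$ with $\|E(x)-s(B)\|_\infty\le\varepsilon$ for all $x\in B$. Equivalently, each energy varies by at most $2\varepsilon$ on $B$.

Our $\varepsilon$ is the summary error, written $\varepsilon^*$ in [Zha25]. We measure a codeword by its number of boxes.

### 1.2 Removing Overlap as an Extremal Problem

Write $\mathsf{cov}_\varepsilon(E)$ for the least number of $\varepsilon$-valid boxes that cover $G$, and $\mathsf{par}_\varepsilon(E)$ for the least number that partition it. A **$k$-d tree** splits $G$ recursively by axis-parallel cuts, in any order of directions. Write $\mathsf{tree}_\varepsilon(E)$ for the least number of leaves in such a tree whose leaves are all $\varepsilon$-valid.

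> **Problem 1 (Overlap Removal).** Fix $k$, $m$ and $c\ge1$. Determine the growth of
> $$P_{k,m,c}(N)=\max\ \mathsf{par}_{c\varepsilon}(E),\qquad T_{k,m,c}(N)=\max\ \mathsf{tree}_{c\varepsilon}(E).$$
> The maxima range over all $k$-dimensional grids, all fields with $m$ energies and all $\varepsilon>0$ such that $\mathsf{cov}_\varepsilon(E)\le N$.

We have $P\le T$. Both are nonincreasing in $c$. Both are nondecreasing in $N$, $k$ and $m$, since we can add sides of length one and constant energies.

**Why Disjoint Boxes?** The decoder of [Zha25] writes each voxel once for every box that contains it. With a partition, each voxel is written once. A shallow tree also gives fast access to a single voxel. Hierarchical formats such as omnitrees [PID26] are partitions by design.

**Earlier Work.** The closest results concern binary space partitions of objects that are already disjoint. The worst-case size is $\Theta(N^{3/2})$ for rectangles in $\mathbb R^3$ [PY92] and $\Theta(N^{5/3})$ for two-dimensional rectangles in $\mathbb R^4$ [DMS04]. For $k\ge3$, a tiling by $N$ boxes can be refined to a tree of size $O(N^{(k+1)/3})$ [HST05].

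For overlapping boxes, Overmars and Yap [OY91] and Chan [Cha13] built decompositions for computing the volume of a union, and we use ideas from both. The Boolean analogue of our problem is the conversion of certificates into decision trees [BdW02]. These problems have no error parameter, so the thresholds found here do not arise in them.

### 1.3 Preliminaries

**Notation.** Logarithms have base 2, and $N\ge2$. Implied constants may depend on $k$ and $m$, and $\tilde O$ hides a factor $(\log N)^{O(1)}$. For $a\in\mathbb R^k$ and $S\subseteq[k]$, put $a(S)=\sum_{i\in S}a_i$.

**Cells.** For the upper bounds, fix a cover by at most $N$ boxes that are $\varepsilon$-valid, with their summaries. Each tree node has a box $Q$, called its **cell**. A cover box $B$ is **live** if it meets $Q$. Its **active directions** are
$$S(B)=\{i: Q_i\not\subseteq B_i\}.$$
This set can only shrink as we descend the tree.

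The **walls** of $B$ in direction $i$ are $\min B_i-\frac12$ and $\max B_i+\frac12$. Such a wall is **inside** $Q$ if it lies between $\min Q_i$ and $\max Q_i$. A live box is active in direction $i$ exactly when one of these two walls is inside $Q$.

**Observation 1.**

1. If two live boxes have summaries at distance more than $2\varepsilon$, they share an active direction.
2. If all live summaries are within $2(c-1)\varepsilon$ of each other, the cell is $c\varepsilon$-valid.

*Proof.* In (1) the boxes $B,B'$ are disjoint, so $B_i\cap B'_i=\emptyset$ for some $i$. Both intervals meet $Q_i$, so neither contains it. In (2) every voxel of the cell lies in a live box, so each energy varies by at most $2(c-1)\varepsilon+2\varepsilon$. ∎

**Periodic Fields.** For the lower bounds, take a finite ordered alphabet $A$ and a pattern $e:A^k\to\mathbb R^m$. Let $E_n$ be the field on $[n|A|]^k$ that repeats $e$ in each of $n^k$ **blocks**. A box in $A^k$ is **full** in direction $i$ if its $i$-th side is $A$. It is **local** if it is full in no direction.

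**Observation 2.**

1. Suppose that every point of $A^k$ has at most $w$ coordinates whose values confine each energy to an interval of length $2\varepsilon$. Then $\mathsf{cov}_\varepsilon(E_n)\le2^k(n|A|)^w$.
2. Suppose that every partition of $A^k$ into $\delta$-valid boxes has at least $h$ local boxes. Then $\mathsf{par}_\delta(E_n)\ge hn^k/2^k$.

*Proof.* For (1), use the valid boxes that fix at most $w$ coordinates and leave the others free. For (2), a partition of the grid induces a partition of each block. An interval meets at most two periods without containing them, so a box has a local trace in at most $2^k$ blocks. ∎

## 2 Outline of Main Results

Increasing the error by a factor less than two does not change the worst-case order of growth.

**Theorem 1.** For fixed $k,m\ge1$ and $1\le c<2$, both $P_{k,m,c}(N)$ and $T_{k,m,c}(N)$ are $\Theta(N^{(k+1)/2})$.

For one energy, the exponent drops at exactly $c=2$.

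**Theorem 2.** For fixed $k\ge2$ and $c\ge2$,
$$\Omega\big(N^{\lfloor\sqrt k\rfloor}\big)\le P_{k,1,c}(N)\le T_{k,1,c}(N)\le\tilde O\big(N^{\min(k/2,\sqrt k)}\big).$$
In addition, $P_{3,1,c}(N)=\Omega(N^{3/2})$.

This gives the following exact exponents for one energy.

| Dimension $k$ | $2$ | $3$ | $4$ | $9$ | $j^2$ |
|---|---|---|---|---|---|
| $1\le c<2$ | $3/2$ | $2$ | $5/2$ | $5$ | $(j^2+1)/2$ |
| $c\ge2$ | $1$ | $3/2$ | $2$ | $3$ | $j$ |

With several energies there is an intermediate range.

**Theorem 3.** Fix $k\ge2$ and $m\ge1$, and let $t=\min(m,k)$.

1. For $2\le c<3$,
$$\Omega\big(N^{\sqrt{tk}/8}\big)\le P_{k,m,c}(N)\le T_{k,m,c}(N)\le\tilde O\big(N^{\sqrt{2tk}}\big).$$
If $m\ge k$, then also $P_{k,m,c}(N)=\Omega(N^{k/2})$.
2. For $c\ge3$,
$$\Omega\big(N^{\lfloor\sqrt k\rfloor}\big)\le P_{k,m,c}(N)\le T_{k,m,c}(N)\le\tilde O\big(N^{\sqrt{2k}}\big).$$

In particular, when $m\ge k\ge9$ the exponent drops at exactly $c=3$. We do not determine the exact exponent in Theorem 2 for nonsquare $k\ge5$, or the best constant factors in the exponents of Theorem 3.

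**Proof Outline.** Sections 3, 4 and 5 prove the three theorems in order. The main lower bounds use a signed measure of nonzero total mass that vanishes on every valid nonlocal box. The upper bounds for $c\ge2$ charge each box for the cuts made in its active directions. Suitable cut positions keep every charge below about $\log N$. Suitable cut directions force some charge to grow with the Euclidean norm of the vector of cut counts.

## 3 Below Twice the Error, the Exponent is $(k+1)/2$

### 3.1 A Tree with No Extra Error

The upper bound is the decomposition of [OY91] followed by one more stage.

**Proposition 1.** $T_{k,m,1}(N)=O(N^{(k+1)/2})$.

*Proof.* Let $q=\lceil\sqrt N\rceil$. At stage $i=1,\dots,k$, cut each current cell in direction $i$ at the following positions, whenever they are inside it:

- the direction-$i$ walls of all live boxes that are active in a direction less than $i$;
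- every $q$-th entry in the sorted list of all direction-$i$ walls, counted with multiplicity.

After stage $i$, each cell has at most $iq$ live boxes that are active in one of the first $i$ directions, and none is active in two of them. This follows by induction. The first kind of cut makes the earlier boxes inactive in direction $i$, and the second leaves fewer than $q$ direction-$i$ walls inside each new cell. Each stage thus makes $O(q)$ cuts per cell, and we obtain $O(q^k)$ cells.

Consider such a cell $Q$ that lies in no cover box. It has at most $kq$ live boxes, each with exactly one active direction. For some $i$, the intervals $B_i$ with $S(B)=\{i\}$ cover $Q_i$. Otherwise, choosing an uncovered coordinate in each direction would give an uncovered voxel.

Cut $Q$ at the walls of these intervals. Each of the $O(q)$ pieces lies in a cover box, so the tree has $O(q^{k+1})$ valid leaves. ∎

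### 3.2 A Signed Measure from the Pigeonhole Principle

Let $A$ consist of $d-1$ symbols called **holes**, followed by $n\ge2$ consecutively numbered symbols called **wires**. A point of $A^d$ has a **collision** if two coordinates are the same hole. A point without a collision has at least one wire coordinate. All lines below are axis-parallel.

The next measure is an alternating sum of uniform distributions on partial injections. These distributions are familiar from Sherali–Adams lower bounds for the pigeonhole principle [DMR09].

**Lemma 1.** There is a signed measure $\mu$ on $A^d$, zero at every point with a collision, such that:

1. $|\mu(A^d)|=1$;
2. a line has mass zero unless its $d-1$ fixed coordinates are distinct holes;
3. the sum of $|\mu(x)|$ over the points with a given wire in a given coordinate is $2^{d-1}/n$.

*Proof.* For a point $x$ with $h$ hole coordinates and no collision, put
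$$\mu(x)=\frac{(-1)^h}{(d-1)_h\,n^{d-h}},$$
where $(d-1)_h$ is the falling factorial. For each $\Gamma\subsetneq[d]$, the collision-free points whose set of hole coordinates is $\Gamma$ share the total mass $(-1)^{|\Gamma|}$ equally. Summing over $\Gamma$ gives (1). Summing $1/n$ over the sets $\Gamma$ that omit the given coordinate gives (3).

For (2), we may assume that the fixed coordinates have no collision and include $h\le d-2$ holes. The line then has mass
$$n\cdot\frac{(-1)^h}{(d-1)_h\,n^{d-h}}+(d-1-h)\cdot\frac{(-1)^{h+1}}{(d-1)_{h+1}\,n^{d-h-1}}=0.\qquad∎$$

### 3.3 Arbitrary Partitions are No Better

*Proof of Theorem 1.* By Proposition 1, it remains to bound $P$ from below for $m=1$. Take $\varepsilon=1$ and the alphabet above with $d=k$. Define
$$e(x)=\begin{cases}2&\text{if $x$ has no collision and all its wires are even,}\\-2&\text{if $x$ has no collision and all its wires are odd,}\\0&\text{otherwise.}\end{cases}$$
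We use $E_n$, so the number of periods equals the number of wires.

**There is a Small Cover:** Fixing one grid coordinate at a wire gives a box with values in $\{0,2\}$ or in $\{-2,0\}$. There are $kn^2$ such boxes. Fixing two coordinates at positions that carry the same hole gives a box with value $0$. There are $\binom k2(k-1)n^2$ of these. Together they cover the grid, so $\mathsf{cov}_1(E_n)\le k^3n^2$.

**Every Partition is Large:** Let $Q\subseteq A^k$ be a $c$-valid box. Since $c<2$, it does not contain both of the values $2$ and $-2$.

A line whose fixed coordinates are distinct holes contains both values. Hence every line contained in $Q$ has mass zero. If $Q$ is not local, it is a disjoint union of such lines, and $\mu(Q)=0$.

Call direction $i$ *thin* if $Q_i$ contains exactly one wire. Every collision-free $x\in Q$ has a wire in a thin direction. Otherwise each wire coordinate of $x$ could be moved within $Q$ to either parity, which would produce both $2$ and $-2$. Lemma 1(3) now gives
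$$|\mu(Q)|\le k2^{k-1}/n.$$

Since $|\mu(A^k)|=1$, every valid partition of $A^k$ has at least $n/(k2^{k-1})$ local boxes. Observation 2 gives $\mathsf{par}_c(E_n)=\Omega(n^{k+1})$. Take $n=\lfloor\sqrt{N/k^3}\rfloor$. ∎

## 4 At Twice the Error, One Energy has Exponent at Most $\sqrt k$

### 4.1 Choosing the Cut Positions

We grow the tree in **rounds**. At the start of a round, a rule either declares the cell a leaf or chooses a nonzero vector $b\in\{0,\dots,M\}^k$, where $M$ is a constant. We then perform $b_i$ successive binary **steps** in direction $i$, for each $i$. Each step is applied to all the cells produced by the previous one.

Along a path from the root we record three quantities:

- the sum $a$ of the vectors $b$ used so far;
- the **charge** $\mathsf{ch}(B)$ of each live box, which starts at zero and grows by $b(S(B))$ in each round, with $S(B)$ taken at the start of the round;
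- the largest charge $\chi$ that any box has held while live at a round boundary on the path.

A direction that is active now has been active throughout. Therefore
$$a(S(B))\le\mathsf{ch}(B).\tag{1}$$

We cut at weighted medians, as in [Cha13], with weights that also record the charges.

**Lemma 2.** Let $\gamma\ge1$ and $C$ be constants. Suppose that, wherever the cuts are placed, the rule guarantees
$$\|a\|_1\le\gamma\chi+C\log(\|a\|_1+2)$$
whenever it starts a round. Then the cuts can be placed so that the tree has $\tilde O(N^\gamma)$ leaves.

*Proof.* Let $\ell=\lceil\log N\rceil$ and $K=6\lceil\gamma\rceil\ell$. For a live box $B$, let $\mathsf{ch}^*(B)$ count the steps whose direction was active for $B$ just before the step. Each direction becomes inactive in at most one round, so $\mathsf{ch}(B)\le\mathsf{ch}^*(B)+kM$. Give $B$ the weight
$$2^{\mathsf{ch}^*(B)}K^{\mathsf{wall}(B)},$$
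where $\mathsf{wall}(B)\le2k$ counts its walls inside the cell.

Consider a step in direction $i$. If no live box is active in this direction, leave the cell unchanged. Otherwise each such box marks one of its direction-$i$ walls inside the cell, and we cut at a weighted median of the marks.

Let $W_i$ be the total weight of these boxes, and fix a child. The boxes whose marks are inside the child had weight at most $W_i/2$, and their weights at most double. The other marked boxes die or lose a wall, so their weights are multiplied by at most $2/K$. Unmarked boxes keep their weights. Thus the total weight grows by a factor of at most $1+2/K$.

The root has weight at most $NK^{2k}$. With $\tau=\|a\|_1$, it follows that
$$\chi\le\log N+2k\log K+3\tau/K+kM.$$
At the start of a round, the hypothesis therefore gives
$$\tau\le\gamma\log N+O(\log2\ell)+\frac{\tau}{2\ell}+C\log(\tau+2).$$
This implies $\tau=O(\ell)$. Substituting back gives $\tau\le\gamma\log N+O(\log2\ell)$. The final round adds at most $kM$ steps, and the tree is binary. ∎

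### 4.2 Charging Two Families at Once

By (1), one step in every active direction of $B$ has $\langle a,b\rangle\le\mathsf{ch}(B)$. It charges all boxes whose summaries are far from $s(B)$. Charging both the high and the low boxes in this way costs twice as much. The next lemma removes this factor of two.

**Lemma 3.** There is an integer $M=M(k)$ with the following property. Let $\mathcal F_0,\mathcal F_1$ be nonempty families of subsets of $[k]$, with every member of $\mathcal F_0$ meeting every member of $\mathcal F_1$. Let $a\ge0$ and $H>0$ satisfy $\|a\|_2\le H$, and $a(S)\le H$ for all $S\in\mathcal F_0\cup\mathcal F_1$. Then some $b\in\{0,\dots,M\}^k$ satisfies
$$\langle a,b\rangle\le MH,\qquad b(S)\ge M\quad\text{for all }S\in\mathcal F_0\cup\mathcal F_1.$$

*Proof.* Scale so that $H=1$. Minimize $\langle a,\rho\rangle$ over $\rho\ge0$ with $\rho(S)\ge1$ on both families. We claim that the optimum is at most $1$.

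A dual solution puts nonnegative weights on the two families, with totals $\nu_0$ and $\nu_1$. Let $p_i$ and $q_i$ be the total weights of the sets containing $i$ in $\mathcal F_0$ and $\mathcal F_1$, respectively. The dual constraint is $p+q\le a$. We must show $\nu_0+\nu_1\le1$, and by symmetry we assume $\nu_1\le\nu_0$.

If $\nu_1=0$, any $S\in\mathcal F_1$ gives $\nu_0\le p(S)\le a(S)\le1$.

Otherwise put $\theta=\langle a,q\rangle$. The bounds $a(S)\le1$ give $\theta\le\nu_1$, and Cauchy–Schwarz gives $\theta\le\|q\|_2$. Since every set of one family meets every set of the other,
$$\nu_0\nu_1\le\langle p,q\rangle\le\theta-\|q\|_2^2\le\theta(1-\theta).$$
In particular $\nu_1^2\le\frac14$, so $\theta\le\nu_1\le\frac12$. Hence $\nu_0\nu_1\le\nu_1(1-\nu_1)$, which proves the claim.

The primal optimum is attained at a rational vertex $\rho$. For fixed $k$ there are finitely many possible feasible regions, so all their vertices have a common denominator $M$. Take $b_i=M\min(\rho_i,1)$. ∎

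### 4.3 Choosing the Cut Directions

For a target $c\in\{2,3\}$, call a pair of live boxes **bad** if their summaries are more than $2(c-1)\varepsilon$ apart. All our rules stop when no bad pair remains. The leaves are then $c\varepsilon$-valid by Observation 1. At any other round boundary, define the **level**
$$\lambda=\min_{\{B,B'\}\text{ bad}}\max\big(\mathsf{ch}(B),\mathsf{ch}(B')\big)\le\chi.$$

Now let $m=1$ and $c=2$, and put $I(B)=[s(B)-\varepsilon,s(B)+\varepsilon]$. A pair is bad exactly when its intervals are disjoint.

> **Algorithm 1: One Round for a Single Energy**
>
> 1. Let $U$ be the live boxes with charge less than $\lambda$. Let $Y$ be those with charge less than $\lambda+M$.
> 2. Among the intervals of $Y$, let $u$ be the smallest right endpoint and $v$ the largest left endpoint. Choose $z\in[u,v]$ that lies in every interval of $U$.
> 3. If $z<v$, put $Y_0=\{B\in Y:\max I(B)\le z\}$ and $Y_1=\{B\in Y:\min I(B)>z\}$. If $z=v$, use $<$ and $\ge$ instead.
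> 4. Return the vector $b$ given by Lemma 3 for the active sets of $Y_0$ and $Y_1$, with $H=\max(\|a\|_2,\lambda+M)$.

**Proposition 2.** $T_{k,1,2}(N)=\tilde O(N^{\sqrt k})$.

*Proof.* **Correctness:** The set $Y$ contains a bad pair, so $u<v$. The set $U$ contains none, so its intervals have a common point. (Any point will do if $U$ is empty.) These intervals have right endpoints at least $u$ and left endpoints at most $v$. Moving the common point to the nearest point of $[u,v]$ therefore keeps it in all of them. Thus $z$ exists.

Both $Y_0$ and $Y_1$ are nonempty, and every box of one forms a bad pair with every box of the other. Observation 1 and inequality (1) verify the hypotheses of Lemma 3.

**The Level Rises by at Least $M$:** Every bad pair has a member $B$ with $z\notin I(B)$. This box is outside $U$, so its charge is at least $\lambda$. If $B\notin Y$, its charge is already at least $\lambda+M$. Otherwise $B\in Y_0\cup Y_1$, and it gains at least $M$ in this round.

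**Size:** Write $H=\lambda+\Delta$, where $\Delta=\max(\|a\|_2-\lambda,M)$. By Lemma 3,
$$\|a+b\|_2^2\le H^2+2MH+kM^2\le(H+M)^2+kM^2.$$
In the $r$-th round on a path we have $\lambda\ge(r-1)M$, and so $H+M\ge(r+1)M$. Hence
$$\|a+b\|_2\le H+M+\frac{kM}{2(r+1)}.$$
Since the level rises by at least $M$, the quantity $\Delta$ grows by at most $kM/(2(r+1))$.

Initially $\Delta=M$, and at most $\|a\|_1$ rounds have been completed. Therefore $\Delta=O(\log(\|a\|_1+2))$, and
$$\|a\|_1\le\sqrt k\,\|a\|_2\le\sqrt k\,\chi+O(\log(\|a\|_1+2)).$$
Apply Lemma 2. ∎

### 4.4 A Better Rule for Images and Volumes

**Proposition 3.** For $k\ge2$, $T_{k,1,2}(N)=\tilde O(N^{k/2})$.

*Proof.* Let $J$ be the set of directions that are active for both members of some bad pair. It is nonempty while a bad pair exists. A bad pair $\{R,R'\}$ **forces** direction $j$ if
$$S(R)\cap J=S(R')\cap J=\{j\}.$$
Each round is a single step. We use a forced direction if there is one. Otherwise we use a direction $j\in J$ with the smallest $a_j$.

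We claim that $a_i+a_j\le\chi+2$ for all $i\ne j$. This is trivial if neither direction has been used. Otherwise, suppose that $i$ was used more recently. Just before its last use, both members of some bad pair $\{B,B'\}$ were active in direction $i$. Each had collected charge $a_i-1$ from that direction. This settles the case $a_j=0$.

If $a_j>0$, consider the earlier moment just before the last step in direction $j$. Both $B$ and $B'$ were then live and active in direction $i$, so $i\in J$. There are two cases.

- *The step was forced by a pair $\{R,R'\}$.* Name the boxes so that $I(B)<I(B')$ and $I(R)<I(R')$. Comparing the right endpoints of $I(B)$ and $I(R)$ shows that $I(B)<I(R')$ or $I(R)<I(B')$. The resulting bad pair shares an active direction. That direction lies in $J$, so it is $j$. Thus one of $B,B'$ collected charge $a_j$ from direction $j$.
- *No direction was forced.* Then one of $B,B'$ was active in some direction $l\in J\setminus\{i\}$. By the choice of $j$, direction $l$ had been used at least $a_j-1$ times. That box collected charge at least $a_j-1$ from direction $l$.

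In both cases a live box had charge at least $a_i+a_j-2$ just before the last step in direction $i$. This proves the claim. Averaging over the pairs $i\ne j$ gives $\|a\|_1\le\frac k2(\chi+2)$, and Lemma 2 applies. ∎

### 4.5 Lower Bounds for Every Error Factor

The next lemma is a many-valued form of the parity argument for evasiveness [RV76]. Its measures are composed in the manner of dual polynomials [She13].

Let $A$ be a finite ordered set. Call $g:A^d\to A$ **opaque** if there are signed measures $\sigma_y$ for $y\in A$ such that:

- $\sigma_y$ has total mass $1$ and is supported on $g^{-1}(y)$;
- the mass $\sigma_y(L)$ of each line $L$ is independent of $y$.

These conditions have the following consequence.

> $(*)$ If a box $Q$ is not local, then $\sigma_y(Q)$ is independent of $y$. If this common mass is nonzero, then $g$ takes every value on $Q$.

**Lemma 4.** The function $g_j(x)=\min_{r\in[j]}\max_{l\in[j]}x_{rl}$ on $A^{j\times j}$ is opaque. Its value at any point is determined by at most $2j-1$ coordinates of that point, and by at most $j$ if $|A|=2$.

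*Proof.* Let $o=\min A$, and let $\delta_y$ be the unit mass at $y$. The measures
$$\sigma_y^{\max}=\delta_o^{\otimes j}-(\delta_o-\delta_y)^{\otimes j}$$
show that the maximum is opaque, since the second term has mass zero on every line. Reversing the order gives measures $\sigma_y^{\min}$ for the minimum. Put
$$\sigma_y=\sum_{z\in A^j}\sigma_y^{\min}(z)\ \sigma_{z_1}^{\max}\otimes\cdots\otimes\sigma_{z_j}^{\max}.$$
This measure has mass $1$ and is supported on $g_j^{-1}(y)$. On a line whose free coordinate is in row $r$, the $r$-th factor contributes a number independent of $z_r$. Summing over $z_r$ first gives a line sum of $\sigma_y^{\min}$, which is independent of $y$.

To determine the value, fix a minimizing row and a largest entry of every other row. If $A=\{0,1\}$, it is enough to fix a row of zeros, or a one in each row. ∎

*Proof of Theorem 2.* Propositions 2 and 3 give the upper bound.

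For the lower bound, let $j=\lfloor\sqrt k\rfloor$ and work in dimension $j^2$. Take $A=\{0,1\}$, $\varepsilon=1$ and $e=(2c+1)g_j$. The function $g_j$ is constant on every $c$-valid box. By $(*)$, a valid box that is not local has $\sigma_1$-mass zero. The total mass is $1$, so every valid partition has a local box. Observation 2 gives a cover of size $O(n^j)$, while every partition has size $\Omega(n^{j^2})$.

For $k=3$, replace $g_j$ by the majority of three bits. Its value at any point is determined by two coordinates. A box inside $\{110,101,011,111\}$ is either a single point or a pair containing $111$, so every valid partition has a local box. The two sizes are now $O(n^2)$ and $\Omega(n^3)$. ∎

## 5 Many Energies have a Threshold at Three Times the Error

### 5.1 Trees for Several Energies

**Proposition 4.** $T_{k,m,2}(N)=\tilde O(N^{\sqrt{2mk}})$ and $T_{k,m,3}(N)=\tilde O(N^{\sqrt{2k}})$.

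*Proof.* We use bad pairs and the level $\lambda$ from Section 4.3. Let $Y$ be the live boxes with charge at most $\lambda$. In each round we select at most $\kappa$ boxes of $Y$, and let $b$ be the indicator vector of the union of their active sets.

For $c=2$, select boxes of $Y$ with the smallest and the largest summary in each energy, so $\kappa=2m$. Each member of a bad pair in $Y$ has its summary more than $2\varepsilon$ from a selected summary. By Observation 1, both members are charged.

For $c=3$, select one bad pair in $Y$, so $\kappa=2$. Its summaries are more than $4\varepsilon$ apart, so every live summary is more than $2\varepsilon$ from one of them. Every live box is charged.

A bad pair not contained in $Y$ already has a member with charge at least $\lambda+1$. In both cases, therefore, the level rises by at least one. By (1),
$$\|a+b\|_2^2\le\|a\|_2^2+2\kappa\lambda+k.$$
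Induction gives $\|a\|_2^2\le\kappa\lambda^2+k\lambda\le\kappa(\lambda+k)^2$. Thus $\|a\|_1\le\sqrt{\kappa k}\,(\chi+k)$, and Lemma 2 applies. ∎

### 5.2 Combining the Two Lower Bounds

**Proposition 5.** Let $t,j$ be positive integers with $t\le m$ and $tj^2\le k$. For $1\le c<3$,
$$P_{k,m,c}(N)=\Omega\big(N^{tj^2/(4j-2)}\big).$$

*Proof.* We work in dimension $tj^2$, with $t$ energies and $\varepsilon=1$. Let $A$ have $t-1$ holes and two wires, written $+$ and $-$. Split a point into $t$ groups $x^1,\dots,x^t\in A^{j\times j}$, and put $y_r=g_j(x^r)$. Define
$$e_r(x)=\begin{cases}0&\text{if $y_r$ is a hole,}\\ \pm3&\text{if $y_r=\pm$ and the other $t-1$ entries of $y$ are distinct holes,}\\ \pm1&\text{if $y_r=\pm$ in any other case.}\end{cases}$$

**There is a Small Cover:** Suppose that some $y_r$ is a wire. Fix at most $2j-1$ coordinates that determine it. Then $e_r$ stays in $\{1,3\}$ or in $\{-3,-1\}$, and every other energy stays in $[-1,1]$.

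Otherwise two entries of $y$ are the same hole. Fixing at most $4j-2$ coordinates preserves this collision and keeps every energy in $[-1,1]$. By Observation 2, $\mathsf{cov}_1(E_n)=O(n^{4j-2})$.

**Every Partition is Large:** Take $\mu$ from Lemma 1 with $d=t$ and two wires, and take the measures $\sigma$ from Lemma 4. The measure
$$\tilde\mu=\sum_{y\in A^t}\mu(y)\ \sigma_{y_1}\otimes\cdots\otimes\sigma_{y_t}$$
has total mass $\pm1$.

Let $Q=Q^1\times\cdots\times Q^t$ be a box that is full in some direction of group $r$. By $(*)$, the number $\eta=\sigma_{y_r}(Q^r)$ is independent of $y_r$. Writing $y_{-r}$ for the other entries of $y$, we have
$$\tilde\mu(Q)=\eta\sum_{y_{-r}}\Big(\sum_{y_r}\mu(y)\Big)\prod_{l\ne r}\sigma_{y_l}(Q^l).$$

Suppose that this is nonzero. Then $\eta\ne0$, so $g_j$ takes both values $+$ and $-$ on $Q^r$. By Lemma 1(2), there are also distinct holes $y_l$, for $l\ne r$, such that each $Q^l$ meets $g_j^{-1}(y_l)$. Hence $e_r$ takes both values $3$ and $-3$ on $Q$, and $Q$ is not $c$-valid.

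Every valid partition of the pattern therefore has a local box. Observation 2 gives $\mathsf{par}_c(E_n)=\Omega(n^{tj^2})$. ∎

*Proof of Theorem 3.* The upper bound in (1) follows from Proposition 4 if $m\le k$, and from Proposition 1 if $m>k$.

For the lower bound, apply Proposition 5 with $t=\min(m,k)$ and $j=\lfloor\sqrt{k/t}\rfloor\ge\frac12\sqrt{k/t}$. The exponent is at least $tj/4\ge\sqrt{tk}/8$. If $m\ge k$, then $j=1$ and the exponent is $k/2$.

Part (2) follows from Proposition 4 and the lower bound of Theorem 2. ∎
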